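# A Short Proof of the Generalization Error Bound for Graph Embedding Using Negative Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph embedding is commonly trained by negative sampling, where each data point consists of several dependent vertex pairs. Suzuki et al. (NeurIPS 2021) stated an excess risk bound for this setting in Euclidean, hyperbolic, spherical and inner product spaces. In this paper, we give an elementary proof based on two random choices. One random pair per data point removes the dependency, and one random hyperplane reduces the embeddings to finitely many cuts. No matrix concentration inequality is needed. The bound as printed omits two factors that appear in its original derivation, and we show that it is false without either. We prove it with these factors restored and no other constant increased. The same argument gives a dimension-free bound for hyperbolic space that is quadratic in the radius.

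## 1 Introduction

Graph embedding places the vertices of a graph in a space so that related vertices have low dissimilarity. The space may be linear (*linear graph embedding*, LGE) or hyperbolic (*hyperbolic graph embedding*, HGE). Choosing between them requires knowing how much each can overfit. The main theorem of Suzuki, Nitanda, Wang, Xu, Yamanishi and Cavazza [1] addresses this question for negative sampling.

The argument in [1] first splits the Rademacher complexity of the loss by a multivariable contraction lemma. Following work on ordinal embedding [2, 3], it then relaxes the Gram matrices to a nuclear norm ball, using a lemma of [3] in the hyperbolic case, and applies the matrix Bernstein inequality. The contraction step is long and has a gap (Remark 2). Later work [4] treats the dissimilarities of all pairs as the parameters. For $n$ vertices and $M$ data points, its general bound is polynomial in the radius but of order $n/\sqrt M$. It therefore does not recover the order $\sqrt{n\ln n/M}$ that the derivation in [1] gives for balanced data.

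We shorten both halves of the argument. First, a weighted sum of coordinate differences is the expected difference in one random coordinate. Hence the replacement argument of Meir and Zhang [5], in the form given by Maurer [6], lets us keep a single pair from each data point. Second, we bound the complexity of Gram matrices by counting sign patterns. This idea is due to Srebro and Shraibman [7], who use Grothendieck's inequality. Here the random hyperplane identity [8] suffices, because the same replacement argument removes its nonlinearity. Our hyperbolic kernels come from [9, 10], and we verify the properties we need.

This paper contributes the following:

- A short proof of the main theorem of [1] for all four spaces. The only results it quotes are symmetrization, McDiarmid's inequality and the Schur product theorem.
- Counterexamples showing that the printed statement needs both of our corrections.
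- A bound of order $R^2\sqrt{n/M}$ for both LGE and HGE in a ball of radius $R$.

## 2 Preliminary

**Notation** The vertex set is $\mathcal V=\{1,\dots,n\}$, and $\mathbf 1_i$ is the $i$-th standard basis vector of $\mathbb R^n$. A pair $(i,i)$ is a *loop*. PSD means symmetric positive semidefinite.

### 2.1 Graph Embedding

An embedding is a tuple $z=(z_v)\in\mathcal Z^n$. The space $\mathcal Z$ is one of the following.

- Euclidean space $\mathbb R^D$, with distance $d(x,x')=\|x-x'\|$.
- Hyperbolic space $\mathbb L^D$, the upper sheet of $x_0^2-\sum_{r\ge1}x_r^2=1$, with $\cosh d(x,x')=x_0x_0'-\sum_{r\ge1}x_rx_r'$.
- The unit sphere $\mathbb S^D$, with $\cos d(x,x')=\langle x,x'\rangle$.
- The inner product space $\mathbb I^D$, which is $\mathbb R^D$ as a metric space.

The dissimilarity is $\delta_z(i,j):=d(z_i,z_j)^2$ in the first three spaces and $\delta_z(i,j):=-\langle z_i,z_j\rangle$ in $\mathbb I^D$.

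### 2.2 Data distribution and loss function

A data point $s=(e_1,\dots,e_K)\in(\mathcal V\times\mathcal V)^K$ lists $K=K^++K^-$ positive and negative pairs, which we need not distinguish. Its loss is $\ell_z(s):=l(\delta_z(e_1),\dots,\delta_z(e_K))$.

**Assumption 1.** The data points $s_1,\dots,s_M$ are i.i.d. The pairs within a data point may have any joint law.

**Assumption 2.** The function $l:\mathbb R^K\to\mathbb R_{\ge0}$ is $L_k$-Lipschitz in its $k$-th variable.

### 2.3 Generalization error

The expected and empirical risks are $\mathcal R(z):=\mathbb E\,\ell_z(s)$ and $\hat{\mathcal R}(z):=\frac1M\sum_m\ell_z(s_m)$. Let $z^*$ and $\hat z$ be their respective minimizers over the set $\mathcal B_R$ defined below. We bound the *excess risk* $\mathcal R(\hat z)-\mathcal R(z^*)$.

## 3 Generalization Bounds for Graph Embedding

### 3.1 Assumptions on the Radius

Let $\mathcal B_R$ consist of the embeddings with $d(o,z_v)\le R$ for all $v$. Here $o=0$ in $\mathbb R^D$ and $\mathbb I^D$, and $o=(1,0,\dots,0)$ otherwise. Let $I:=\max\ell_z(s)-\min\ell_z(s)$, taken over all $s$ and all $z\in\mathcal B_R$. As in [1], put

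$$
\omega:=\begin{cases}(2R)^2&\mathcal Z=\mathbb R^D,\mathbb I^D,\\ \cosh^2R+\sinh^2R&\mathcal Z=\mathbb L^D,\\[2pt] \dfrac{2\arccos(1-\cos2R)}{\sqrt{\cos2R\,(2-\cos2R)}}&\mathcal Z=\mathbb S^D.\end{cases}
$$

The spherical expression stops being defined at $R=\pi/4$, so we take $R<\pi/4$ for the sphere. On this range it has the form $2\theta/\sin\theta$, so $\omega\ge2$. (The expression becomes real again beyond $3\pi/4$, but the Lipschitz constant it represents in [1, (52)] is infinite there. We make no claim for those radii.)

### 3.2 Main Result

As in [1, (63)], let $E_{(i,j)}:=(\mathbf 1_i-\mathbf 1_j)(\mathbf 1_i-\mathbf 1_j)^\top$ for $\mathbb R^D$, and $E_{(i,j)}:=\pm\frac12(\mathbf 1_i\mathbf 1_j^\top+\mathbf 1_j\mathbf 1_i^\top)$ otherwise, where the sign is immaterial. Define $\nu_k:=\|\mathbb E\,E_{e_k}^2\|_{\rm op}$.

**Theorem 1.** *Under Assumptions 1 and 2, in each of the four spaces, with probability at least $1-\mathfrak d$,*

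$$
\mathcal R(\hat z)-\mathcal R(z^*)\le\frac{2n\omega}{M}\sum_{k=1}^KL_k\sqrt{2M\nu_k\ln n}+I\sqrt{\frac{2\ln(1/\mathfrak d)}{M}}.\tag{1}
$$

See Appendix B for the proof.

**Remark 1.** The right-hand side printed in [1, Theorem 1] is $T_1+T_2$, where

$$
T_1:=\frac{2\omega}{M}\sum_kL_k\Big(\sqrt{2M\nu_k\ln n}+\frac\kappa3\ln n\Big),\qquad T_2:=I\sqrt{\frac{\ln(2/\mathfrak d)}M},
$$

with $\kappa=2$ for $\mathbb R^D$ and $\kappa=\frac12$ otherwise. The derivation there has a factor $n$ in [1, (54)] and a factor $\sqrt2$ in [1, (34)], both missing from the statement. Restoring them gives $nT_1+\sqrt2\,T_2$. Theorem 1 implies this bound and shows that its $\kappa$ term is unnecessary. The printed form cannot be proved, by the following proposition.

**Proposition 1.** *Let $A$ be a nonnegative function of $n$, and let $\gamma\ge0$ be a constant. Theorem 1 becomes false if its right-hand side is replaced by $A(n)T_1+\gamma T_2$ and either **(a)** $A(n)=o(n/\ln n)$ or **(b)** $\gamma<\sqrt2$.*

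See Appendix C for the proof.

**Remark 2.** The last step of [1, (79)] treats the products $\sigma_me_{k,m}$ as independent random signs. However, the sign $e_{k,m}$ is chosen as a function of the other Rademacher variables, so this step is not justified. We use no lemma of [1].

## 4 Comparison between LGE and HGE

For HGE, the factor $\omega$ is exponential in $R$. It was shown in [4] that polynomial dependence is possible. Our proof gives such dependence together with the order $\sqrt{n/M}$.

**Proposition 2.** *The first term of (1) may be replaced by $CR^2\sqrt{n/M}\,\sum_kL_k$, where $C=9$ for $\mathbb R^D$ and $\mathbb I^D$, and $C=36$ for $\mathbb L^D$.*

See Appendix D for the proof.

## 5 Conclusion

One replacement lemma and a count of cuts suffice for the corrected bound of [1]. They also give bounds for LGE and HGE that differ by only a constant factor at equal radius. Like [1], our argument does not exploit a small dimension $D$, and it does not address the fast rates obtained in [4] under further assumptions.

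# Supplementary Materials

## A Notation

The variables $\sigma_m$ are independent uniform signs, independent of everything else. We quote three standard facts, the first two from [11].

- **Symmetrization.** $\mathbb E\sup_z(\mathcal R-\hat{\mathcal R})(z)\le\frac2M\mathbb E\sup_z\sum_m\sigma_m\ell_z(s_m)$.
- **McDiarmid's inequality.** If changing one of $M$ independent arguments changes $\Phi$ by at most $b$, then $\Phi\le\mathbb E\Phi+b\sqrt{M\ln(1/\mathfrak d)/2}$ with probability at least $1-\mathfrak d$.
- **Schur product theorem.** Entrywise products of PSD matrices are PSD.

For fixed pairs $(i_m,j_m)$ and fixed weights with $\sum_mc_m^2\le1$, define

$$
W(\mathcal F):=\mathbb E\sup_{f\in\mathcal F}\sum_m\sigma_mc_mf(i_m,j_m).
$$

Clearly $W(\mathcal F\pm\mathcal F')\le W(\mathcal F)+W(\mathcal F')$. Let $\mathcal D:=\{\delta_z\mid z\in\mathcal B_R\}$. A pair is *inactive* if it is a loop and $\mathcal Z\ne\mathbb I^D$, and *active* otherwise. Every $\delta_z$ vanishes on inactive pairs.

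## B Proof of Theorem 1

If $n=1$, then $\hat{\mathcal R}=\mathcal R$, so assume $n\ge2$. We state two lemmas, deduce the theorem, and then prove the lemmas.

**Lemma 1.** *Let $f_1,\dots,f_M$ be bounded real functions on a set $T$. Let $g_1,\dots,g_M$ be independent random functions, each drawn from finitely many bounded functions on $T$. If $|f_m(t)-f_m(t')|\le\mathbb E|g_m(t)-g_m(t')|$ for all $m,t,t'$, then*

$$
\mathbb E\sup_t\sum_m\sigma_mf_m(t)\le\mathbb E\sup_t\sum_m\sigma_mg_m(t).
$$

For nonrandom $g_m$, this gives the usual contraction inequality: $W(h\circ\mathcal F)\le\Lambda W(\mathcal F)$ whenever $h$ is $\Lambda$-Lipschitz on the values of $\mathcal F$.

**Lemma 2.** *If all the pairs $(i_m,j_m)$ are active, then $W(\mathcal D)\le\omega\sqrt{n\ln n}$.*

*Proof of Theorem 1.* Since $\hat{\mathcal R}(\hat z)\le\hat{\mathcal R}(z^*)$, the excess risk is at most

$$
\Phi:=\sup_z(\mathcal R-\hat{\mathcal R})(z)-(\mathcal R-\hat{\mathcal R})(z^*).
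$$

The last term has mean zero, and changing one data point changes $\Phi$ by at most $2I/M$. Hence, with probability at least $1-\mathfrak d$,

$$
\Phi\le\frac2M\,\mathbb E\sup_z\sum_m\sigma_m\ell_z(s_m)+I\sqrt{\frac{2\ln(1/\mathfrak d)}M}.\tag{2}
$$

Let $p_k$ be the probability that $e_k$ is active, and let $L:=\sum_kL_k\sqrt{p_k}$. If $L=0$, the loss is almost surely constant in $z$ and we are done. Otherwise, draw an index $k$ with probability $L_k\sqrt{p_k}/L$, independently of $s$. Set $c:=L/\sqrt{p_k}$ if $e_k$ is active, and $c:=0$ if not. Then $\mathbb Ec^2=L^2$, and for every $s$ of positive probability,

$$
|\ell_z(s)-\ell_{z'}(s)|\le\sum_kL_k|\delta_z(e_k)-\delta_{z'}(e_k)|=\mathbb E_k|c\,\delta_z(e_k)-c\,\delta_{z'}(e_k)|.
$$

Make this draw independently for each $s_m$, obtaining a pair $(i_m,j_m)$ and a weight $c_m$. Apply Lemma 1 conditionally on the data. Then discard the zero weights, normalize the others, and apply Lemma 2:

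$$
\begin{aligned}
\mathbb E\sup_z\sum_m\sigma_m\ell_z(s_m)&\le\mathbb E\sup_z\sum_m\sigma_mc_m\delta_z(i_m,j_m)\\
&\le\omega\sqrt{n\ln n}\;\mathbb E\Big(\sum_mc_m^2\Big)^{1/2}\le\omega L\sqrt{Mn\ln n}.
\end{aligned}\tag{3}
$$

Finally, $\operatorname{tr}E_e^2\ge\frac12$ for every active pair $e$, so $n\nu_k\ge\mathbb E\operatorname{tr}E_{e_k}^2\ge p_k/2$. Thus $L\le\sum_kL_k\sqrt{2n\nu_k}$, and (2) and (3) give (1). $\square$

*Proof of Lemma 1* (after [5, 6]). For any bounded $a:T\to\mathbb R$, symmetry in $t,t'$ gives

$$
\begin{aligned}
2\,\mathbb E\sup(a+\sigma_mf_m)&=\sup_{t,t'}\big[a(t)+a(t')+|f_m(t)-f_m(t')|\big]\\
&\le\mathbb E\sup_{t,t'}\big[a(t)+a(t')+|g_m(t)-g_m(t')|\big]=2\,\mathbb E\sup(a+\sigma_mg_m).
\end{aligned}
$$

Replace $f_m$ by $g_m$ for one $m$ at a time, conditioning on the other terms and taking $a$ to be their sum. $\square$

Lemma 2 rests on the following estimates.

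**Lemma 3.** *In (b) and (c), assume that no pair $(i_m,j_m)$ is a loop.*

**(a)** *If at most $N$ distinct unordered pairs occur, the symmetric functions with values in a fixed interval of length $\beta$ have $W\le\beta\sqrt N/2$.*

**(b)** *The functions $a_i+a_j$, with all $a_v$ in a fixed interval of length $\alpha$, have $W\le\alpha\sqrt{n/2}$.*

**(c)** *The functions $G_{ij}$, with $G$ PSD and all $G_{vv}\le\rho$, have $W\le1.85\,\rho\sqrt{n-1}$.*

*Proof.* **(a)** Adding a constant does not change $W$, so center the interval at zero. Let $S_e$ be the sum of $\sigma_mc_m$ over the occurrences of the unordered pair $e$. Then

$$
W\le\frac\beta2\sum_e\mathbb E|S_e|\le\frac\beta2\Big(N\sum_e\mathbb ES_e^2\Big)^{1/2}\le\frac\beta2\sqrt N.
$$

**(b)** Argue in the same way with the $n$ sums $S_v$ over the pairs containing $v$. They satisfy $\sum_v\mathbb ES_v^2\le2$.

**(c)** Scale to $\rho=1$ and raise the diagonal entries to $1$. This keeps $G$ PSD, so $G_{ij}=\langle u_i,u_j\rangle=\cos\theta_{ij}$ for unit vectors $u_v$. Let $\xi_v=\pm1$ record the side of a uniformly random hyperplane through $0$ on which $u_v$ lies. The hyperplane separates $u_i$ and $u_j$ with probability $\theta_{ij}/\pi$, as one sees in a plane containing them. Hence

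$$
G_{ij}=\sin\Big(\frac\pi2\,\mathbb E\,\xi_i\xi_j\Big).
$$

Contraction removes the sine, and an average over $\xi$ is at most the maximum. Therefore $W\le\frac\pi2\mathbb E\max_\xi X_\xi$, where $X_\xi:=\sum_m\sigma_mc_m\xi_{i_m}\xi_{j_m}$ and we may fix $\xi_1=1$. Since $\cosh x\le e^{x^2/2}$, Massart's finite class argument (see [11]) gives, for $\lambda>0$,

$$
\exp\big(\lambda\,\mathbb E\max_\xi X_\xi\big)\le\sum_\xi\mathbb Ee^{\lambda X_\xi}\le2^{n-1}e^{\lambda^2/2}.
$$

Taking $\lambda=\sqrt{2(n-1)\ln2}$ yields $\mathbb E\max_\xi X_\xi\le\lambda$, and $\frac\pi2\sqrt{2\ln2}<1.85$. $\square$

*Proof of Lemma 2.* For $\mathbb I^D$, apply (c) to the non-loops and (a) to the loops:

$$
W(\mathcal D)\le1.85R^2\sqrt n+\tfrac12R^2\sqrt n\le4R^2\sqrt{n\ln n}.
$$

In the other three spaces there are no loops. We treat small $n$ separately only to retain the exact values of $\omega$.

**Case $n\le15$.** The dissimilarities lie in $[0,4R^2]$, and $4R^2\le1.24\,\omega$. This is clear for $\mathbb R^D$. For $\mathbb S^D$, it follows from $\pi^2/4<2.48$. For $\mathbb L^D$, put $t=2R$ and use

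$$
\omega=\cosh t\ge1+\tfrac{t^2}2+\tfrac{t^4}{24}\ge\big(\tfrac12+\tfrac1{\sqrt6}\big)t^2.
$$

Also $(n-1)/\ln n\le14/\ln15<5.2$. Hence (a) gives

$$
W(\mathcal D)^2\le\frac{1.24^2}{8}\,\omega^2n(n-1)\le\omega^2n\ln n.
$$

**Case $n\ge16$.** In each space we will write

$$
\delta_z(i,j)=h(a_i+a_j+G_{ij}-G'_{ij}).
$$

Here $h$ is a fixed $\Lambda$-Lipschitz function, the $a_v$ lie in a fixed interval of length $\alpha$, and $G,G'$ are PSD with diagonals at most $\rho,\rho'$. A matrix that is not mentioned is zero. By contraction, (b) and (c), such a representation gives, for every $n\ge2$,

$$
W(\mathcal D)\le\Lambda\Big(1.85(\rho+\rho')\sqrt{n-1}+\alpha\sqrt{n/2}\Big).\tag{4}
$$

For $n\ge16$ we have $\sqrt{n/2}\le0.74\sqrt{n-1}$. We also have $1.71\sqrt{n-1}\le\sqrt{n\ln n}$, since $n\ln n/(n-1)$ is increasing. It therefore suffices to check that

$$
\Gamma:=\Lambda\big(1.85(\rho+\rho')+0.74\,\alpha\big)\le1.71\,\omega.
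$$

*Euclidean space.* Take $h(t)=2t$, $a_v=\|z_v\|^2/2$ and $G'_{ij}=\langle z_i,z_j\rangle$. Then $\alpha=R^2/2$ and $\rho'=R^2$, so $\Gamma=4.44R^2\le1.71\,\omega$.

*Sphere.* Take $h=\arccos^2$, which is $\pi$-Lipschitz on $[0,1]$. With $\mu=1/\sqrt2$, put

$$
G_{ij}=\langle z_i-\mu o,\,z_j-\mu o\rangle,\qquad a_v=\mu\langle o,z_v\rangle-\mu^2/2.
$$

Since $\langle o,z_v\rangle\in[\mu,1]$, we may take $\rho=\frac12$ and $\alpha=\mu(1-\mu)<0.21$. Thus $\Gamma<3.4\le1.71\,\omega$.

*Hyperbolic space.* Let $y:=\cosh R-1$, so that $\omega=1+4y+2y^2$. Write $z_v=b_v^2\,(1,w_v)$, where $1\le b_v\le\sqrt{1+y}$ and $\|w_v\|<1$. Put

$$
G'_{ij}:=b_ib_j-\sqrt{\cosh d(z_i,z_j)}=b_ib_j\Big(1-\sqrt{1-\langle w_i,w_j\rangle}\Big).
$$

The Taylor coefficients of $1-\sqrt{1-x}$ are nonnegative, so $G'$ is PSD by the Schur product theorem. Its diagonal entries are $b_v^2-1\le y=:\rho'$. With $\mu=(1+\sqrt{1+y})/2$, we have $b_ib_j=a_i+a_j+G_{ij}$ for

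$$
G_{ij}=(b_i-\mu)(b_j-\mu),\qquad a_v=\mu b_v-\mu^2/2.
$$

Here $\alpha=y/2$, and we may take $\rho=y^2/16$ because $|b_v-\mu|\le y/4$.

The map $h:\sqrt{\cosh d}\mapsto d^2$ has derivative $4d\sqrt{\cosh d}/\sinh d\le\sqrt{24}<5$. Indeed, $d^2\cosh d\le\frac32\sinh^2d$ holds coefficient by coefficient, since $2r(2r-1)\le\frac34\,4^r$ for integers $r\ge1$. With $\Lambda=5$ we get $\Gamma\le11.1y+0.58y^2$, so

$$
1.71\,\omega-\Gamma\ge1.71-4.26y+2.84y^2>0,
$$

because the discriminant is negative. $\square$

## C Proof of Proposition 1

Take $\mathcal Z=\mathbb I^1$, $R=1$, $K^+=K^-=1$ and $l(\delta^+,\delta^-)=\max\{0,\,2+\delta^+-\delta^-\}$. Then $L_1=L_2=1$ and $I=4$. Divide $n=3N$ vertices into triples $(u_r,v_r,w_r)$.

A data point is determined by a uniform index $r$ and a sign $Y$. If $Y=1$, the positive pair is $(u_r,v_r)$ and the negative pair is $(u_r,w_r)$. If $Y=-1$, they are exchanged. The loss is $2-Yt_r$, where the numbers $t_r:=z_{u_r}(z_{v_r}-z_{w_r})$ range freely over $[-2,2]$. Also $\nu_1=\nu_2=1/(4N)$.

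**(a)** Let $N=2M$ and $Y=\eta_r$ for a fixed $\eta\in\{\pm1\}^N$, so that $\mathcal R(z^*)=0$. Fix any rule for choosing $\hat z$, and average over uniform $\eta$. At least half of the triples are unobserved, and on each of these the loss has conditional mean $2$. Thus the excess risk has mean at least $1$. Since it is at most $4$, for some $\eta$ it exceeds $\frac12$ with probability at least $\frac17$.

On the other hand, $T_1=O(\ln n/n)$. With $\mathfrak d=\frac1{10}$, the proposed bound therefore tends to $0$ as $M\to\infty$.

**(b)** Let $N=1$ and $\mathbb EY=\tau/\sqrt M$ with $\tau>0$. If $\sum_mY_m<0$, every empirical risk minimizer has $t_1=-2$ and excess risk $4\tau/\sqrt M$. By the central limit theorem, the probability of this event tends to the standard Gaussian upper tail $Q(\tau)$.

Put $\mathfrak d=Q(\tau)/2$, so that $\ln(2/\mathfrak d)\sim\tau^2/2$ as $\tau\to\infty$. The proposed bound is at most $\big(A'+4\gamma\sqrt{\ln(2/\mathfrak d)}\big)/\sqrt M$, where $A'$ does not depend on $\tau$ or $M$. Since $\gamma<\sqrt2$, this is less than $4\tau/\sqrt M$ for large $\tau$. Fix such a $\tau$ and let $M\to\infty$. $\square$

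## D Proof of Proposition 2

By the argument for (2) and (3), and since $L\le\sum_kL_k$, it suffices to show that $W(\mathcal D)\le\frac C2R^2\sqrt n$ for active pairs. The proof of Lemma 2 gives $2.35R^2\sqrt n$ for $\mathbb I^D$, and (4) gives $4.41R^2\sqrt n$ for $\mathbb R^D$.

For $\mathbb L^D$, write $z_v=b_v^2(1,w_v)$ as before and use the kernel of [9]:

$$
\ln\cosh d(z_i,z_j)=a_i+a_j-G'_{ij},\qquad a_v=\ln b_v^2,\qquad G'_{ij}=\sum_{r\ge1}\frac{\langle w_i,w_j\rangle^r}{r}.
$$

The matrix $G'$ is PSD with $G'_{vv}=2a_v$, so we take $\alpha=\ln\cosh R$ and $\rho'=2\alpha$. The map $h:\ln\cosh d\mapsto d^2$ has derivative $2d\coth d\le4R\coth2R=:\Lambda$. Since $\alpha=\int_0^R\tanh x\,dx\le R\tanh2R$, we have $\Lambda\alpha\le4R^2$. Hence (4) gives $W(\mathcal D)\le4.41\,\Lambda\alpha\sqrt n\le18R^2\sqrt n$. $\square$
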